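# A Spectral View of Maximum Variance Unfolding on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum variance unfolding (MVU) is known to recover manifolds isometric to a flat convex domain, whatever the sampling density. Arias-Castro and Pelletier asked whether it also recovers manifolds isometric to a sphere. We show that the answer depends on the density. For the circle, the 2-sphere, and all positively curved convex curves and surfaces, we characterize the smooth densities that work. On the 2-sphere, a density with mean zero works exactly when Christoffel's problem from convex geometry is solvable for it. In higher dimensions we give an exact criterion for rotationally symmetric densities. In every dimension $d\ge2$, all densities Hölder-close to uniform work, while some that are arbitrarily close in the supremum norm fail. When our criteria hold strictly and $d\ge2$, MVU on $n$ random points attains mean error $n^{-2/d+o(1)}$. The proofs construct a Laplacian whose lowest nonconstant eigenvectors are the coordinates to be recovered.

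## 1 Introduction

Maximum variance unfolding [WS06] is one of the classical algorithms for manifold learning. It spreads a dataset out as far as possible without increasing the distance between any two neighbors. If the data lie on a bent copy of a flat convex domain, this undoes the bending [PG12, AP13].

Much less is known when the manifold is intrinsically curved. Arias-Castro and Pelletier [AP13] end their analysis by asking about the first such case: if the manifold is isometric to a sphere, does MVU find the sphere? They note that the question is nontrivial even for a circle. The argument for convex domains does not help. There, the correct embedding maximizes every pairwise distance at once. On a sphere, any one chord can be lengthened at the expense of others, so the outcome depends on how the pairs are weighted.

We approach the question through an idea from the study of adversarial examples. Garg, Sharan, Zhang and Valiant [GSZV18] seek *robust features*: functions with large variance that change little between nearby points. They bound the quality of every such feature by the second eigenvalue of a Laplacian. They also control the eigenvectors of a perturbed Laplacian by sandwiching it between two known ones and using an eigengap.

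The output of MVU is a robust feature of maximum variance, and both steps carry over. The first reduces recovery to finding a Laplacian with prescribed eigenvectors. The second lets us correct an approximate Laplacian into an exact one without losing its eigengap.

### 1.1 Recovery by Maximum Variance Unfolding

An *ovaloid* is a smooth closed convex hypersurface $M\subset\mathbb R^{d+1}$ with positive definite second fundamental form. The main example is the unit sphere $S^d$. Throughout, $M$ is an ovaloid and $\mu=\rho\,dA$ is a probability measure on it, with smooth positive density $\rho$ and mean $m\in\mathbb R^{d+1}$.

Points $z_1,\dots,z_n$ are drawn independently from $\mu$. We observe $\iota(z_1),\dots,\iota(z_n)$, where $\iota:M\to\mathbb R^D$ is an unknown smooth embedding that preserves lengths of curves. Given a radius $r$, MVU solves

$$\max_{y_1,\dots,y_n\in\mathbb R^D}\ \frac1n\sum_i|y_i-\bar y|^2\quad\text{s.t.}\quad |y_i-y_j|\le|\iota(z_i)-\iota(z_j)|\ \text{ whenever }\ |\iota(z_i)-\iota(z_j)|\le r. \tag{1}$$

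Its large-sample limit, *continuum MVU* [AP13], maximizes $\operatorname{Var}_\mu f=\int|f-\int f\,d\mu|^2d\mu$ over maps $f:M\to\mathbb R^D$ that are 1-Lipschitz for the geodesic distance. This problem does not depend on $\iota$.

**Definition 1.** MVU *recovers* $(M,\mu)$ if the inclusion map $x:M\to\mathbb R^{d+1}\subset\mathbb R^D$ solves continuum MVU.

### 1.2 Summary of Results

Section 2 gives a necessary and sufficient condition for recovery when $d\le2$, and a sufficient one in all dimensions. It then passes to finite samples, for radii almost down to the connectivity threshold. Section 3 shows that recovery of the sphere survives small Hölder perturbations of the uniform density, but not small bounded ones. Section 4 settles rotationally symmetric densities in all dimensions $d\ge2$. Every von Mises–Fisher distribution is recovered, and Watson distributions have a sharp threshold. Proofs follow the references.

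### 1.3 Shortcomings and Future Work

For $d\ge3$, our characterization is exact only under rotational symmetry. We prove uniqueness and finite-sample bounds only when the criteria hold strictly. The finite-sample bound concerns mean error and loses a factor $n^{o(1)}$, and we do not claim that it is minimax. It would be interesting to remove these restrictions and to treat noisy data.

### 1.4 Related Work

Consistency for flat convex domains is proved in [PG12, AP13], and finite-sample bounds for that setting appear in [AJP20]. The duality between MVU and maximizing a second eigenvalue is due to [SBXD06, GHW08]. Nayatani [Nay24] develops it on manifolds and solves homogeneous examples. The *uniform* measure on the sphere follows at once from this duality and the Poincaré inequality, and we claim no novelty for that case.

The closest result for nonuniform weights is Winter's [Win24], which builds on Lovász [Lov01] and Izmestiev [Izm10]. It shows that a convex polytope maximizes a weighted variance among configurations with no longer edges, provided that the weights are the Wachspress coordinates of an interior point. For surfaces, the smooth analogue is the single choice $h=a$ in Theorem 1. We determine all the smooth densities that work, prove failure for the others, and treat equally weighted random samples.

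Several ingredients are classical. Stresses and loads come from rigidity theory [Con82], and were used on random geometric graphs in [JM13]. Lemma 3 is Hilbert's argument for the Minkowski and Alexandrov–Fenchel inequalities (see [SvH19]). Lemma 4 is the linearized Weyl problem [Nir53]. Christoffel's problem was solved by Firey [Fir67] and Berg [Ber69]. Patching together local rigid motions, as in Lemma 7, is a standard device in elasticity.

### 1.5 Background: Stresses and Laplacians

A *stress* $\sigma$ is a smooth field of symmetric bilinear forms on the tangent spaces of $M$. It plays the role of edge weights, with Laplacian quadratic form
$$\mathcal E_\sigma(f)=\int\sigma(\nabla f,\nabla f)\,dA .$$
For vector-valued $f$ we sum over coordinates. When $\sigma\succ0$, we write $0=\lambda_1<\lambda_2\le\cdots$ for the eigenvalues of $\mathcal E_\sigma$ in $L^2(\mu)$.

The *strain* of a field $u:M\to\mathbb R^{d+1}$ is the symmetric form $e(u)(v,v)=\langle v,\partial_vu\rangle$ on tangent vectors. A field is *trivial* if $u=t+Ax$ with $A$ skew-symmetric. Trivial fields have zero strain. Write $A:B=\operatorname{tr}(AB)$. We say that $\sigma$ *balances* $\mu$ if
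$$\int\sigma:e(u)\,dA=\int\langle u,x-m\rangle\,d\mu\quad\text{for all smooth }u. \tag{2}$$
Equivalently, the $d+1$ coordinates of $x-m$ are eigenfunctions of $\mathcal E_\sigma$ with eigenvalue 1.

**Definition 2.** A *certificate* is a stress $\sigma\succeq0$ that balances $\mu$ and satisfies $\mathcal E_\sigma(f)\ge\operatorname{Var}_\mu f$ for all smooth $f$. It is *strict* if $\sigma\succ0$ and $\lambda_{d+3}>1$.

A certificate implies recovery. A strict one implies that every solution is a rigid motion of $M$ (Lemma 1). Note that a balancing stress $\sigma\succ0$ with $\lambda_{d+3}>1$ is automatically a strict certificate, since the affine functions account for the first $d+2$ eigenvalues.

## 2 Recoverable Densities

Place the origin at the mean $m$, and parametrize $M$ by direction: $x=\theta/a(\theta)$ for $\theta\in S^d$. Let $\varrho(\theta)\,d\theta$ be the law of the direction under $\mu$. For a function $h$ on $S^d$, define
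$$[h]=\nabla^2h+hI,\qquad T_h=(\operatorname{tr}[h])\,I-[h].$$
The matrix $[h]$ is the tangential Hessian of the 1-homogeneous extension of $h$. Thus $[h]\succeq0$ everywhere exactly when $h$ is the support function of a convex set. Since $M$ is an ovaloid, $[a]\succ0$.

**Theorem 1.**

(a) *Let $d=1$, and let $K$ and $\nu$ be the curvature and outer normal of $M$. MVU recovers $(M,\mu)$ if and only if $\rho\propto K/\langle x-x_0,\nu\rangle^2$ for some interior point $x_0$. In that case $x_0=m$ and there is a strict certificate.*

(b) *Let $d\ge2$. The linear equation*
$$T_a:[h]=\varrho/a \tag{3}$$
*has a smooth solution $h$, and $[h]$ is unique. If $[h]\succeq0$ everywhere, MVU recovers $(M,\mu)$. If $[h]\succ0$ everywhere, there is a strict certificate.*

(c) *Let $d=2$. Then MVU recovers $(M,\mu)$ if and only if $[h]\succeq0$ everywhere.*

On the unit circle, only the two-parameter family $\rho\propto(1-\langle x_0,x\rangle)^{-2}$ is recovered. On the unit 2-sphere with mean at the center, equation (3) reads
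$$\Delta h+2h=\rho .$$
So MVU recovers the sphere exactly when $\rho$ is the sum of the principal radii of curvature of a convex body, as a function of its normal direction. Deciding which functions arise in this way is Christoffel's problem.

Every smooth metric of positive curvature on $S^2$ is realized by an ovaloid [Nir53]. Part (c) therefore applies to all positively curved topological spheres.

The idea of the proof is as follows. After radial projection, a balancing stress becomes a divergence-free tensor on the sphere. For $d=2$ every such tensor has the form $T_h$, so (3) identifies the only candidate. If it has a negative direction, we can compress the surface in that direction and gain variance. If it has none, Hilbert's argument shows that the eigenvalue 1 comes second in the spectrum.

### 2.1 Extending Recovery to Finite Samples

Given a solution $y$ of (1), let $\hat y_i\in\mathbb R^{d+1}$ be its top $d+1$ principal components.

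**Theorem 2.** *Let $r=r_n\to0$.*

(a) *Suppose that $d\ge2$, that $(M,\mu)$ has a strict certificate, and that $r\ge n^{-\beta}$ for a fixed $\beta<1/d$. For each $\alpha>0$ there is a constant $C$ such that, with probability tending to one, every solution of (1) satisfies*
$$\min_{R\text{ rigid}}\ \frac1n\sum_i|\hat y_i-R(z_i)|\le C\,r^{2-\alpha}.$$
*If $\iota$ is itself a rigid motion, then on the same event every solution is exactly a rigid image of $z_1,\dots,z_n$.*

(b) *If MVU does not recover $(M,\mu)$, there is $c>0$ such that, with probability tending to one, every solution of (1) has root mean square distance at least $c$ from every rigid image of $z_1,\dots,z_n$.*

The range of $\beta$ is best possible, since the neighborhood graph is disconnected with high probability at $r=n^{-1/d}$. Taking $\beta$ close to $1/d$ gives mean error $n^{-2/d+o(1)}$.

The objective in (1) fluctuates on the scale $n^{-1/2}$, yet no such term appears in the error. The reason is that the sampling fluctuations can be absorbed entirely into the edge weights of a discrete certificate, at the cost of changing each weight by a factor $1\pm o(1)$.

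## 3 A Limit on Robustness to the Density

By Theorem 1(a), a generic perturbation of the uniform density destroys recovery of the circle. In higher dimensions, the outcome depends on the norm in which the perturbation is small. Let $\rho_0$ be the uniform density on $S^d$.

**Theorem 3.** *Let $d\ge2$.*

(a) *For each $\alpha\in(0,1)$ there is $\varepsilon>0$ such that every smooth density with $\|\rho/\rho_0-1\|_{C^\alpha}\le\varepsilon$ has a strict certificate.*

(b) *For every $\varepsilon>0$ there is a smooth density with $\|\rho/\rho_0-1\|_\infty\le\varepsilon$ for which MVU does not recover the sphere.*

Guarantees in manifold learning commonly assume only that the density lies between two positive constants. Part (b) shows that this assumption cannot ensure recovery of the sphere, however close the constants are.

## 4 Synthetic Setting: Rotationally Symmetric Densities

Let $M=S^d$ with $d\ge2$, and let $\rho$ be a smooth positive function of the height $t=x_{d+1}\in[-1,1]$. The height has density $q(t)\propto\rho(t)(1-t^2)^{(d-2)/2}$ and mean $\bar t$. Define
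$$\Psi(t)=q(t)(1-t^2)(1-\bar t\,t)-\int_t^1(s-\bar t)\,q(s)\,ds .$$

**Theorem 4.** *MVU recovers $(S^d,\mu)$ if and only if $\Psi\ge0$ on $(-1,1)$. If $\Psi>0$ there, a strict certificate exists. In particular:*

(a) *Every von Mises–Fisher density $\rho\propto e^{\kappa t}$ has a strict certificate.*

(b) *The Watson density $\rho\propto e^{\kappa t^2}$ is recovered if and only if $\int_0^1te^{\kappa t^2}(1-t^2)^{(d-2)/2}dt\le1$.*

For $d=2$, the Watson threshold is the positive root $\kappa^*=1.2564\ldots$ of $e^\kappa=1+2\kappa$. A single von Mises–Fisher cluster is therefore harmless, however concentrated it is. Two antipodal Watson clusters defeat MVU once the poles are more than about 3.51 times as dense as the equator.

## 5 Conclusion

We viewed MVU as a search for robust features and certified its solutions by Laplacian eigenvalues. This answers the question of [AP13] for smooth densities on the circle and the 2-sphere, and for rotationally symmetric ones in every dimension. On curved manifolds, the shape that MVU returns is determined jointly by the geometry and the sampling density.

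## Proof of Theorem 1

We begin with four lemmas, some of which are used again later.

**Lemma 1.** (i) *If there is a certificate, MVU recovers $(M,\mu)$. If it is strict, every solution is a rigid motion of $M$.*

(ii) *If a smooth $u$ has $e(u)\preceq0$ and $\int\langle u,x-m\rangle d\mu>0$, MVU does not recover $(M,\mu)$.*

*Proof.* (i) The inequality in Definition 2 extends to Lipschitz functions by density in $H^1$. If $f$ is feasible, then $Df^\top Df\preceq I$ almost everywhere. Hence
$$\operatorname{Var}_\mu f\le\mathcal E_\sigma(f)=\int\sigma:Df^\top Df\,dA\le\int\operatorname{tr}\sigma\,dA=\operatorname{Var}_\mu x,$$
where the last step is (2) with $u=x$.

For a strict certificate, equality in the first step forces $f=Ax+b$. Equality in the second inequality then forces $|Av|=|v|$ for all tangent vectors $v$. Every direction is tangent to $M$ somewhere, so $A^\top A=I$.

(ii) The map $(x+tu)/(1+Ct^2)$ is feasible for all $t>0$ if $C$ is large. Its variance is $\operatorname{Var}_\mu x+2t\int\langle u,x-m\rangle d\mu+O(t^2)$. ∎

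Take any interior point as the origin and write $x=\theta/a(\theta)$. Derivatives in Lemmas 2–4 are taken on $S^d$. Stresses $\sigma$ on $M$ correspond bijectively to smooth symmetric tensors $T$ on $S^d$ through
$$\mathcal E_\sigma(f)=\int a^2\,T(\nabla f,\nabla f)\,d\theta,$$
and this correspondence preserves definiteness and semidefiniteness.

Let $\mathbf n=\nabla a+a\theta$. Every field $u$ can be written uniquely as $u=(Y+\psi\mathbf n)/a$, with $Y$ tangent to $S^d$ and $\psi$ scalar. Then $\langle u,x\rangle=\psi/a$. Finally, put
$$\Omega_T(g)=\int\big(T(\nabla g,\nabla g)-(\operatorname{tr}T)\,g^2\big)\,d\theta .$$

**Lemma 2.** *The pullback of $e(u)$ to $S^d$ is $a^{-2}(\operatorname{sym}\nabla Y+\psi[a])$, so*
$$\int\sigma:e(u)\,dA=\int T:(\operatorname{sym}\nabla Y+\psi[a])\,d\theta. \tag{4}$$
*If the origin is $m$, then $\sigma$ balances $\mu$ if and only if $\operatorname{div}T=0$ and $T:[a]=\varrho/a$. In that case*
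$$\mathcal E_\sigma(f)-\int f^2d\mu=\Omega_T(af). \tag{5}$$

*Proof.* For $v$ tangent to $S^d$ we have
$$\partial_vx=\frac va-\frac{\partial_va}{a^2}\theta,\qquad\langle\mathbf n,\partial_vx\rangle=0,\qquad\partial_v\mathbf n=[a]v,\qquad\langle\theta,\partial_vY\rangle=-\langle v,Y\rangle .$$
These give $a^2\langle\partial_vx,\partial_vu\rangle=\langle v,\nabla_vY\rangle+\psi[a](v,v)$, and hence (4).

When $m=0$, the right side of (2) is $\int\psi\varrho/a\,d\theta$. Varying $Y$ and $\psi$ separately gives the two conditions.

For (5), use
$$T(\nabla(af),\nabla(af))=a^2T(\nabla f,\nabla f)+T(\nabla a,\nabla(af^2))$$
and integrate the last term by parts. Since $\operatorname{div}T=0$, this yields $\Omega_T(af)=\mathcal E_\sigma(f)-\int a\,(T:[a])f^2d\theta$. ∎

On the sphere, $\operatorname{div}\nabla^2h=\nabla\Delta h+(d-1)\nabla h$. It follows that $\operatorname{div}T_h=0$ for every $h$. The operator
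$$g\mapsto T_h:[g]=\operatorname{div}(T_h\nabla g)+(\operatorname{tr}T_h)\,g$$
is therefore self-adjoint, with quadratic form $-\Omega_{T_h}$. Also $T_h:[g]=T_g:[h]$. Consequently $\int f\;T_h:[g]\,d\theta$ is symmetric in $f,g,h$.

**Lemma 3.** *Let $d\ge2$ and $[h]\succ0$. Then $\Omega_{T_h}$ has exactly one negative eigenvalue, and its kernel consists of the linear functions.*

*Proof.* We have $T_h\succ0$, so the operator is elliptic. Linear functions have $[g]=0$ and lie in its kernel. Since $h$ is the support function of a convex body with interior, we may add a linear function and assume $h>0$.

Consider the form $Q(A,B)=\operatorname{tr}A\operatorname{tr}B-A:B$ on symmetric matrices. It is positive on $I$ and negative definite on traceless matrices, so it has Lorentzian signature. As $Q([h],[h])>0$, it is negative definite on the $Q$-orthogonal complement of $[h]$.

Let $g$ be in the kernel, so that $Q([h],[g])=0$ pointwise. Then $Q([g],[g])\le0$, with equality only where $[g]=0$. By symmetry,
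$$\int h\,Q([g],[g])\,d\theta=\int g\,Q([h],[g])\,d\theta=0.$$
Thus $[g]=0$. In particular $\Delta g=-dg$, so $g$ is linear.

Along the path $h_s=(1-s)+sh$, the eigenvalues vary continuously and the kernel has constant dimension. The number of negative eigenvalues is therefore constant. At $s=0$ the form is that of $-(d-1)(\Delta+d)$, which has exactly one. ∎

**Lemma 4.** *If $d=2$, every smooth symmetric tensor on $M$ is the strain of a smooth field.*

*Proof.* By Lemma 2, it suffices to show that the operator $Y\mapsto\operatorname{sym}\nabla Y$, taken modulo pointwise multiples of $[a]$, is onto. It acts between bundles of rank two. It is elliptic, because $\operatorname{sym}(\xi\otimes Y)$ is neither zero nor definite when $\xi,Y\ne0$. By the Fredholm alternative, we must show that a smooth $T$ with $\operatorname{div}T=0$ and $T:[a]=0$ vanishes.

Put $B=(\operatorname{tr}T)I-T$. In two dimensions, $\operatorname{div}T=0$ says that $(\nabla_vB)w=(\nabla_wB)v$. Together with the symmetry of $B$, this makes the $\mathbb R^3$-valued one-form $v\mapsto Bv$ closed. So it equals $dP$ for some $P:S^2\to\mathbb R^3$.

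For $g=\langle P,\theta\rangle$ we have $\partial_vg=\langle P,v\rangle$. Hence $P=\nabla g+g\theta$, $B=[g]$ and $T=T_g$. Now $T_a:[g]=T:[a]=0$, so $g$ is linear by Lemma 3, and $T=0$. ∎

We now prove the theorem, with the origin at $m$.

*Part (b).* By Lemma 3, the self-adjoint elliptic operator in (3) has the linear functions as its kernel. The right side is orthogonal to them, since $\int\theta\,\varrho/a\,d\theta=\int x\,d\mu=0$. So a smooth solution exists and $[h]$ is unique. By Lemma 2, the stress $\sigma$ corresponding to $T_h$ balances $\mu$.

If $[h]\succ0$, then $\sigma\succ0$. Lemma 3 and (5) show that $\mathcal E_\sigma$ has one eigenvalue below 1 and exactly $d+1$ equal to 1. So $\sigma$ is a strict certificate.

If $[h]\succeq0$, then $\sigma\succeq0$. Applying Lemma 3 to $h+s$ and letting $s\downarrow0$ shows that the form (5) is not negative definite on any two-dimensional space. It is negative on constants, and constants are orthogonal under this form to functions of $\mu$-mean zero. It is therefore nonnegative on those functions, and $\sigma$ is a certificate.

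*Part (c).* For $d=2$, the matrices $T_h$ and $[h]$ have the same eigenvalues. If one is negative somewhere, there is a smooth tensor $E\preceq0$, supported near that point, with $\int\sigma:E\,dA>0$. By Lemma 4, $E=e(u)$ for some $u$. Equation (2) and Lemma 1(ii) show that recovery fails.

*Part (a).* We first show that recovery is equivalent to the existence of a balancing stress.

Suppose MVU recovers $(M,\mu)$. Whenever $\int\psi[a]\,d\theta=0$, we can solve $Y'=-\psi[a]$ and obtain a field $u$ with zero strain. Lemma 1(ii), applied to $\pm u$, gives $\int\psi\varrho/a\,d\theta=0$. Thus $\varrho/a=T[a]$ for a constant $T$, and this $T$ balances $\mu$.

Conversely, a balancing $T$ is a positive constant by Lemma 2. The form $\Omega_T(g)=T\int(g'^2-g^2)\,d\theta$ has one negative eigenvalue and a two-dimensional kernel. By (5), $T$ gives a strict certificate.

In arclength, the balance equation is $-(\sigma x')'=\rho\,(x-m)$. Taking its cross product with $x-m$ and its inner product with $\nu$ gives the equivalent pair
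$$\sigma\,\langle x-m,\nu\rangle=\text{const},\qquad\sigma K=\rho\,\langle x-m,\nu\rangle .$$
This is solvable exactly when $\rho\propto K/\langle x-m,\nu\rangle^2$. Finally, if $\rho\propto K/\langle x-x_0,\nu\rangle^2$ for an interior point $x_0$, the same computation gives $-(\sigma x')'=\rho\,(x-x_0)$. Integrating shows that $x_0=m$. ∎

## Proof of Theorem 2

Chords of length $O(r)$ on the compact submanifolds $M$ and $\iota(M)$ equal the geodesic distance up to a factor $1+O(r^2)$.

Part (b) follows directly. Take a 1-Lipschitz $f$ with $\operatorname{Var}_\mu f>\operatorname{Var}_\mu x$. The points $(1-Cr^2)f(z_i)$ are feasible in (1). By the law of large numbers, the standard deviation of any solution exceeds that of the $z_i$ by a constant, with probability tending to one. The triangle inequality gives the claim.

For part (a), fix $\alpha\in(0,1)$. The notation $\lesssim$ hides constants independent of $n$ and $r$. We start with a continuum estimate, which is where $d\ge2$ is essential.

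**Lemma 5.** *Let $d\ge2$, and let $F:M\to\mathbb R^{d+1}$ be smooth with $\int\langle F,u\rangle dA=0$ for all trivial $u$. There is a stress $\tau$ with $\|\tau\|_\infty\lesssim\|F\|_{C^\alpha}$ and $\int\tau:e(u)\,dA=\int\langle F,u\rangle dA$ for all smooth $u$.*

*Proof.* In the coordinates of Lemma 2, write
$$\int\langle F,u\rangle dA=\int(\langle F_1,Y\rangle+F_2\psi)\,d\theta,\qquad\|F_1\|_{C^\alpha}+\|F_2\|_{C^\alpha}\lesssim\|F\|_{C^\alpha}.$$
A Killing field $Y=A\theta$ with $\psi=0$ corresponds to the trivial field $Ax$. So $F_1$ is orthogonal to the Killing fields, which form the kernel of the self-adjoint elliptic operator $-\operatorname{div}\operatorname{sym}\nabla$. Solve $-\operatorname{div}\operatorname{sym}\nabla Z=F_1$ and put $T'=\operatorname{sym}\nabla Z$.

By (4), the functional left after subtracting the contribution of $T'$ is $\int(F_2-T':[a])\psi\,d\theta$. It vanishes on translations $u=t$, for which $\psi=\langle t,\theta\rangle$. By Lemma 3 we can therefore solve $T_a:[h]=F_2-T':[a]$.

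Let $\tau$ correspond to $T'+T_h$. Schauder estimates for the two equations give the bound. ∎

**An approximate certificate.** Let $\sigma$ be the strict certificate. Give $M$ the auxiliary metric
$$\tilde g=(\rho^2\sqrt{\det\sigma})^{2/(d+2)}\,\sigma^{-1}.$$
If $\tilde\rho$ is the density of $\mu$ in this metric, then $\mathcal E_\sigma(f)=\int|\nabla f|_{\tilde g}^2\,\tilde\rho^2\,d\mathrm{vol}_{\tilde g}$. By Nash's theorem, $(M,\tilde g)$ has a smooth isometric embedding $\Phi$ into a Euclidean space.

Fix a smooth nonincreasing $\eta$, equal to 1 on $[0,\frac12]$ and with support $[0,1]$. Set
$$k(x,x')=c_\eta\,s^{-d-2}\,\eta\big(|\Phi(x)-\Phi(x')|/s\big),\qquad c_\eta^{-1}=\int_{\mathbb R^d}\eta(|v|)v_1^2\,dv .$$
Here $s$ is a constant multiple of $r$, small enough that $k=0$ when $|x-x'|>r/2$. Let $\ell$ be a smaller constant multiple of $r$ such that $k\gtrsim\ell^{-d-2}$ when $|x-x'|\le20\ell$.

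For symmetric weights $w$, write $L_w(f)=\sum_{i,j}w_{ij}|f_i-f_j|^2$. Its eigenvalues are taken in $L^2(\mu_n)$, where $\mu_n$ is the empirical measure. Put $w^0_{ij}=k(z_i,z_j)/n^2$.

We use the spectral convergence theorem of [GGHS20]. It concerns independent samples from a positive Lipschitz density $\tilde\rho$ on a closed connected submanifold of dimension $d\ge2$, with weights of the above form. If $s\to0$ and $s\,n^{1/d}/\log n\to\infty$, each eigenvalue of $L_{w^0}$ converges in probability to the corresponding eigenvalue of $\int|\nabla f|^2\tilde\rho^2$ in $L^2(\mu)$. Hence, for a constant $\gamma>0$ and with probability tending to one,
$$\lambda_{d+3}(L_{w^0})\ge1+2\gamma. \tag{6}$$
The usual Taylor expansion shows that $2\int k(x,x')(f(x)-f(x'))\,d\mu(x')$ equals $-\rho^{-1}\operatorname{div}(\sigma\nabla f)+O(\ell)$, uniformly in $x$, for fixed smooth $f$. Since $\sigma$ balances $\mu$,
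$$G(x):=2\int k(x,x')(x-x')\,d\mu(x')=x-m+O(\ell). \tag{7}$$

**The sample.** Let $\delta=n^{-c_0}$, where $0<c_0<(1-\beta d)/(d+2)$. Partition $M$ into cells of diameter at most $\delta\ell$ and measure $\gtrsim(\delta\ell)^d$. By the Chernoff bound, with probability tending to one, $\mu_n$ and $\mu$ agree on every cell up to a factor $1\pm\delta$. We work on this event and on (6).

Write $\|\phi\|_\ell=\sup(|\phi|+\ell|\nabla\phi|)$. Then $|\bar z-m|\lesssim\delta$, and
$$\Big|\int\phi\,d(\mu_n-\mu)\Big|\lesssim\delta\,\ell^d\,\|\phi\|_\ell\quad\text{for }\phi\text{ supported in a ball of radius }O(\ell). \tag{8}$$

**Local coordinates.** Let $p$ range over a maximal $\ell$-separated subset of $M$. Take a smooth partition of unity $\chi_p$ with $\chi_p$ supported in $B(p,2\ell)$, $\chi_p\gtrsim1$ on $B(p,\ell)$, and $\|\chi_p\|_\ell\lesssim1$. Put $B_p=B(p,10\ell)$ and $B_p^*=B(p,C_1\ell)$. The constant $C_1$ is large enough that $k(x,\cdot)$ is supported in $B_p^*$ for $x\in B_p$.

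Let $\Pi_p$ and $\nu_p$ be the tangent projection and unit normal at $p$, and set $J_p=\ell^{-1}\Pi_p+\ell^{-2}\nu_p\nu_p^\top$. Rescale points $x$ and displacement vectors $v$ by
$$x^{(p)}=J_p(x-p),\qquad v^{(p)}=\ell^{-2}J_p^{-1}v .$$
Then $\langle v,x-x'\rangle=\ell^2\langle v^{(p)},x^{(p)}-x'^{(p)}\rangle$ and $|v|\le|v^{(p)}|$. The rescaling maps trivial fields to trivial fields.

Normals at distance $O(\ell)$ differ by $O(\ell)$. So $\|x^{(p)}\|_\ell\lesssim1$ on $B_p^*$, and rescalings at centers $O(\ell)$ apart differ by bounded affine maps.

As $\ell\to0$, the rescaled patches approach pieces of paraboloids with curvature bounded below, uniformly in $p$. No such piece lies in a hyperplane. By compactness, every affine function $g$ of $x^{(p)}$ with coefficient norm $\|g\|$ satisfies
$$\int\chi_p\,g^2\,d\mu\gtrsim\ell^d\|g\|^2. \tag{9}$$
By (8), the same holds for $\mu_n$. Since $|g|\lesssim\|g\|$ on the patch, also $\int\chi_p|g|\,d\mu_n\gtrsim\ell^d\|g\|$.

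For a field $u$, define
$$S_u(x,x')=\langle u(x)-u(x'),x-x'\rangle,\qquad N(u)=\sum_{i,j}w^0_{ij}\,|S_u(z_i,z_j)| .$$

**Lemma 6.** *Let $X,X'$ be independent copies of a finitely supported random vector with $|X|\lesssim1$ and covariance $\gtrsim I$. For every field $u$ there is a trivial field $\xi$ with $\mathbb E|u(X)-\xi(X)|\lesssim\mathbb E|S_u(X,X')|$.*

*Proof.* Center $X$, and let $\Sigma$ be its covariance. Replacing $(X,u)$ by $(\Sigma^{-1/2}X,\Sigma^{1/2}u)$ preserves $S_u$ and trivial fields, so assume $\Sigma=I$. Put $B=\mathbb E[Xu(X)^\top]$ and $t=\mathbb E[\langle u(X),X\rangle X]$. Expanding,
$$\mathbb E[S_uX'\mid X]=t-BX-u(X),\qquad\mathbb E[S_uX'X^\top]=-(B+B^\top).$$
So $\xi(x)=t-\frac12(B-B^\top)x$ works. ∎

**Lemma 7.** *For every field $u$ on the sample there are a smooth field $\bar u$ on $M$, trivial fields $\xi_p$, and numbers $E_p\ge0$ with $\sum_p\ell^dE_p\lesssim N(u)$, such that:*

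1. $\int_{B_p}|(u-\bar u)^{(p)}|\,d\mu_n\lesssim\ell^dE_p$;
2. $\|(\bar u-\xi_p)^{(p)}\|_\ell\lesssim E_p$ *on* $B_p^*$;
3. $|e(\bar u)|\lesssim E_p$ *on* $B_p^*$, *and* $\|S_{\bar u}\|_\ell\lesssim\ell^2E_p$ *on* $B_p^*\times B_p^*$.

*Proof.* Let $\epsilon_p$ be the average of $\ell^{-2}|S_u|$ over ordered pairs of sample points in $B_p$. The balls have bounded overlap, $\mu_n(B_p)\asymp\ell^d$, and $k\gtrsim\ell^{-d-2}$ on $B_p\times B_p$. So $\sum_p\ell^d\epsilon_p\lesssim N(u)$.

By (9), Lemma 6 applies to the rescaled sample points in $B_p$. It gives trivial fields $\xi_p$ with
$$\int_{B_p}|(u-\xi_p)^{(p)}|\,d\mu_n\lesssim\ell^d\epsilon_p .$$
If $|p-p'|\le4\ell$, the support of $\chi_p$ lies in $B_p\cap B_{p'}$. The $L^1$ form of (9) then shows that $(\xi_{p'}-\xi_p)^{(p)}$, as an affine function of $x^{(p)}$, has coefficients $\lesssim\epsilon_p+\epsilon_{p'}$.

Let $E_p$ be the sum of $\epsilon_{p'}$ over $|p'-p|\le2C_1\ell$. Chaining through boundedly many centers bounds these coefficients by $O(E_p)$ whenever the support of $\chi_{p'}$ meets $B_p^*$.

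Set $\bar u=\sum_p\chi_p\xi_p$. Then $\bar u-\xi_p=\sum_{p'}\chi_{p'}(\xi_{p'}-\xi_p)$, which gives item 2 and hence item 1. For item 3, subtracting $\xi_p$ changes neither $e$ nor $S$. With $\zeta=(\bar u-\xi_p)^{(p)}$,
$$e(\bar u)(v,v)=\ell^2\langle\partial_v\zeta,\partial_vx^{(p)}\rangle,\qquad S_{\bar u}(x,x')=\ell^2\langle\zeta(x)-\zeta(x'),x^{(p)}-x'^{(p)}\rangle .$$
Both bounds now follow from item 2. ∎

**Lemma 8.** *Let $H$ be a vector measure on $M$ that annihilates trivial fields. Suppose $|\int\langle\phi,dH\rangle|\lesssim b\,\ell^d\|\phi\|_\ell$ for $\phi$ supported in balls of radius $O(\ell)$. Then*
$$\Big|\int\langle\bar u,dH\rangle\Big|\lesssim b\,\ell^{-\alpha}N(u).$$

*Proof.* Let $P_pf$ be the least-squares affine fit to $f$ under $\chi_p\mu$, and let $Pf=\sum_p\chi_pP_pf$. Then $P$ fixes affine functions. By (9), its kernel with respect to $\mu$ is smooth, is supported on $|x-x'|\le4\ell$, and satisfies $|\nabla_x^i\nabla_{x'}^jP(x,x')|\lesssim\ell^{-d-i-j}$ for $i,j\le1$.

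Since $\bar u-P\bar u=(I-P)(\bar u-\xi_p)$, Lemma 7 gives $\|\chi_p(\bar u-P\bar u)\|_\ell\lesssim E_p$. Summing over $p$ bounds the integral of $\bar u-P\bar u$ against $H$ by $O(bN(u))$.

The remaining term is
$$\int\langle P\bar u,dH\rangle=\int\langle\bar u,F\rangle dA,\qquad F(x')=\rho(x')\int P(x,x')\,dH(x).$$
This $F$ annihilates trivial fields, and $\|F\|_\ell\lesssim b$. Thus $\|F\|_{C^\alpha}\lesssim b\ell^{-\alpha}$. By Lemmas 5 and 7, the term is $\lesssim b\ell^{-\alpha}\int|e(\bar u)|\,dA\lesssim b\ell^{-\alpha}N(u)$. ∎

We record one consequence. Apply Lemma 8 to any $H=g\mu_n$ that annihilates trivial fields and has $|g|\le1$. Combining the result with item 1 of Lemma 7 and $L^1$–$L^\infty$ duality gives
$$\min_{\xi\text{ trivial}}\int|u-\xi|\,d\mu_n\lesssim\ell^{-\alpha}N(u). \tag{10}$$

Next we correct the approximate certificate into an exact one.

**Lemma 9.** *There are symmetric weights $w_{ij}=(1+o(1))w^0_{ij}$, uniformly in $i,j$, for which the coordinates of $z-\bar z$ are eigenvectors of $L_w$ with eigenvalue 1, and $\lambda_{d+3}(L_w)\ge1+\gamma$.*

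*Proof.* Define the residual
$$R(u)=\iint kS_u\,d\mu_nd\mu_n-\int\langle u,x-\bar z\rangle d\mu_n=\int\langle u,\,G_n-(x-\bar z)\rangle\,d\mu_n,$$
where $G_n$ is defined as in (7) with $\mu_n$ in place of $\mu$. We bound $R(u-\bar u)$ and $R(\bar u)$ separately.

For $x\in B_p$, apply (8) to $x'\mapsto k(x,x')J_p(x-x')$. This gives $|J_p(G_n-G)(x)|\lesssim\delta\ell^{-2}$. Together with (7), it shows that
$$|\langle v,G_n(x)-(x-\bar z)\rangle|\lesssim(\delta+\ell)\,|v^{(p)}|\quad\text{for every vector }v.$$
By item 1 of Lemma 7, $|R(u-\bar u)|\lesssim(\delta+\ell)N(u)$.

For the smooth part, write
$$R(\bar u)=\iint kS_{\bar u}\,d(\mu_n\otimes\mu_n-\mu\otimes\mu)+\int\langle\bar u,dH\rangle,\qquad H=G\mu-(x-\bar z)\mu_n .$$
By item 3 of Lemma 7, $\|\chi_p(x)\,kS_{\bar u}\|_\ell\lesssim\ell^{-d}E_p$. Applying (8) in each variable in turn bounds the first term by $O(\delta\sum_p\ell^dE_p)=O(\delta N(u))$.

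The measure $H$ annihilates every trivial field $\xi$. Indeed, $\int\langle\xi,G\rangle d\mu=\iint kS_\xi\,d\mu d\mu=0$, and $\int\langle\xi,x-\bar z\rangle d\mu_n$ is the trace of a skew matrix times a symmetric one. By (7) and (8), Lemma 8 applies with $b=\delta+\ell$.

Altogether $|R(u)|\le\delta'N(u)$ for all $u$, with $\delta'\lesssim(\delta+\ell)\ell^{-\alpha}$. This holds for every $\alpha\in(0,1)$. Since $\ell\gtrsim n^{-\beta}$, a small enough choice gives $\delta'\to0$.

By the Hahn–Banach theorem, there are numbers $b_{ij}$ with $|b_{ij}|\le\delta'$ and
$$R(u)=\sum_{i,j}b_{ij}\,w^0_{ij}\,S_u(z_i,z_j)\quad\text{for all }u.$$
We may symmetrize them. Put $w_{ij}=(1-b_{ij})w^0_{ij}$. Then $\sum w_{ij}S_u(z_i,z_j)=\int\langle u,x-\bar z\rangle d\mu_n$ for all $u$, which is the eigenvector equation. Finally,
$$(1-\delta')L_{w^0}\preceq L_w\preceq(1+\delta')L_{w^0},$$
so the min-max principle and (6) give $\lambda_{d+3}(L_w)\ge1+\gamma$ for large $n$. ∎

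**Completing the proof.** Center $z$ and a solution $y$, and write $z_{ij}=z_i-z_j$, and similarly for other configurations. Let $\omega=0$ if $\iota$ is rigid, and $\omega=r^2$ otherwise.

Every pair with $w_{ij}>0$ is constrained in (1), so $|y_{ij}|^2\le(1+C\omega)|z_{ij}|^2$ for these pairs. The configuration $(1-C\omega)z$ is feasible, and $L_w(z)=\operatorname{Var}z$. By Lemma 9,
$$\operatorname{Var}z-O(\omega)\le\operatorname{Var}y\le L_w(y)\le\operatorname{Var}z+O(\omega).$$
Combining this with the upper bound on each pair gives
$$\sum w_{ij}\,\big||y_{ij}|^2-|z_{ij}|^2\big|\lesssim\omega. \tag{11}$$

Write $y=Az+v$, with $v$ orthogonal in $L^2(\mu_n)$ to the affine functions of $z$. The covariance of $z$ is bounded below, so $\|A\|\lesssim1$. By Lemma 9,
$$L_w(y)-\operatorname{Var}y=L_w(v)-\operatorname{Var}v\ge\frac\gamma{1+\gamma}L_w(v).$$
Hence $\operatorname{Var}v\le L_w(v)\lesssim\omega$.

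Suppose a centered field $u$ has a symmetric matrix $B$ of regression coefficients on $z$. Regression coefficients are bounded by a constant times the $L^1(\mu_n)$ norm, and a trivial field has a skew coefficient matrix. Applying this to $u-\xi$ in (10) bounds both $B$ and $\xi$, so
$$\|B\|+\int|u|\,d\mu_n\lesssim\ell^{-\alpha}N(u). \tag{12}$$

First take $u=(A^\top A-I)z$, for which $S_u(z_i,z_j)=|Az_{ij}|^2-|z_{ij}|^2$. By (11) and Cauchy–Schwarz, $N(u)\lesssim\sqrt\omega$. So $\|A^\top A-I\|\lesssim\ell^{-\alpha}\sqrt\omega=o(1)$. If $\omega=0$, then $v=0$ and $A^\top A=I$, which proves exact recovery.

In general, let $U=A(A^\top A)^{-1/2}$. Then $U^\top U=I$ and $L_w(y-Uz)\lesssim\ell^{-2\alpha}\omega$. Now take $u=U^\top y-z$, whose regression matrix $(A^\top A)^{1/2}-I$ is symmetric. The identity
$$|y_{ij}|^2-|z_{ij}|^2=2S_u(z_i,z_j)+|(y-Uz)_{ij}|^2$$
and (11) give $N(u)\lesssim\ell^{-2\alpha}\omega$. By (12),
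$$\|A-U\|+\frac1n\sum_i|U^\top y_i-z_i|\lesssim\ell^{-3\alpha}\omega .$$

The covariance of $y$ is therefore within $O(\ell^{-3\alpha}\omega)$ of $U\operatorname{Cov}(z)U^\top$. The latter has rank $d+1$, and its nonzero eigenvalues are bounded below. By the Davis–Kahan theorem, the matrix of top $d+1$ eigenvectors is within $O(\ell^{-3\alpha}\omega)$ of $UQ$ for some orthogonal $Q$. So
$$\frac1n\sum_i|\hat y_i-Q^\top z_i|\lesssim r^{2-3\alpha}.$$
Since $\alpha$ was arbitrary, the theorem follows. ∎

## Proof of Theorem 3

*Part (a).* The stress $\sigma_0=(\rho_0/d)I$ balances the uniform measure. Its eigenvalues are $j(j+d-1)/d$ for $j\ge0$, so $\lambda_{d+3}=2(d+1)/d>2$.

The field $F=\rho\,(x-m)-\rho_0x$ annihilates trivial fields and has $\|F\|_{C^\alpha}\lesssim\varepsilon$. Lemma 5 gives a stress $\tau$ with $\|\tau\|_\infty\lesssim\varepsilon$ such that $\sigma=\sigma_0+\tau$ balances $\mu$. We have $\sigma\succeq(1-C\varepsilon)\sigma_0$ and $\rho\le(1+\varepsilon)\rho_0$. By the min-max principle,
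$$\lambda_{d+3}\ge2\,\frac{1-C\varepsilon}{1+\varepsilon}>1$$
for small $\varepsilon$. So $\sigma$ is a strict certificate.

*Part (b).* Assume $\varepsilon\le1$. We use Ornstein's theorem [Orn62] in its vector-valued form [KK16]. Let $\mathcal A_1,\mathcal A_2$ be homogeneous first-order operators with constant coefficients. If $\|\mathcal A_2X\|_{L^1}\le C\|\mathcal A_1X\|_{L^1}$ for all $X\in C_c^\infty(\mathbb R^d,\mathbb R^d)$, then $\mathcal A_2X$ is pointwise a linear function of $\mathcal A_1X$.

Let $\mathcal A_1X$ be the traceless part of $\operatorname{sym}\nabla X$, and let $\mathcal A_2X=\operatorname{div}X$. The conclusion fails at $\nabla X=I$. So the ratio $\|\mathcal A_1X\|_{L^1}/\|\operatorname{div}X\|_{L^1}$ can be made arbitrarily small.

Shrink such a field into a small normal coordinate ball on $S^d$. The ratio on the sphere converges to the Euclidean one as the ball shrinks. Add the image of the field under the antipodal map, and normalize. For any $\varepsilon'>0$, we obtain an antipodally invariant tangent field $X$ with
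$$\int|\operatorname{div}X|\,dA=1,\qquad\int\|\mathcal A_1X\|\,dA\le\varepsilon' .$$

Choose a smooth even function $\psi\le-\lambda_{\max}(\operatorname{sym}\nabla X)$ within $\varepsilon'$ of this bound in $L^1$. The field $u=X+\psi x$ has strain $\operatorname{sym}\nabla X+\psi I\preceq0$. Moreover $\int|\psi+\frac1d\operatorname{div}X|\,dA\le2\varepsilon'$. As $\int\operatorname{div}X\,dA=0$,
$$\int\psi\,dA\ge-2\varepsilon',\qquad\int|\psi|\,dA\ge\frac1d-2\varepsilon' .$$

Take a smooth even $b$ with $|b|\le1$ and $\int b\psi\,dA\ge\frac12\int|\psi|\,dA$. Let $\rho\propto1+\varepsilon b/3$. Then $|\rho/\rho_0-1|\le\varepsilon$, and $m=0$ by symmetry. If $\varepsilon'$ is small enough compared with $\varepsilon/d$, then $\int\langle u,x\rangle d\mu=\int\psi\,d\mu>0$. Lemma 1(ii) shows that recovery fails. ∎

## Proof of Theorem 4

Write $t=\cos\vartheta$, and let $e_\vartheta$ be the unit vector along meridians. Define
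$$\sigma_1(t)=(1-t^2)^{-d/2}\int_t^1(s-\bar t)\rho(s)(1-s^2)^{(d-2)/2}ds,\qquad\sigma_2(t)=\frac{\rho(t)(1-\bar t\,t)-\sigma_1(t)}{d-1}.$$
Let $\sigma$ have eigenvalue $\sigma_1$ along $e_\vartheta$ and $\sigma_2$ on its orthogonal complement. Then $\sigma_1>0$, and $\sigma_2$ has the sign of $\Psi$ on $(-1,1)$.

**Lemma 10.** *The tensor $\sigma$ is smooth, is positive definite at the poles, and balances $\mu$.*

*Proof.* Near $t=1$, substitute $s=1-(1-t)v$ in the integral. Near $t=-1$, do the same after using that the integral over $[-1,1]$ vanishes. This shows that $\sigma_1$ is smooth on $[-1,1]$, with
$$\sigma_1(\pm1)=\sigma_2(\pm1)=\rho(\pm1)(1\mp\bar t)/d>0 .$$
So $\sigma=\sigma_2I+\frac{\sigma_1-\sigma_2}{1-t^2}\nabla t\otimes\nabla t$ is smooth.

Writing $u=X+\psi x$ with $X$ tangent, equation (2) becomes
$$\operatorname{tr}\sigma=\rho\,(1-\bar t\,t),\qquad\operatorname{div}\sigma=\rho\,\bar t\,\nabla t .$$
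The first holds by definition. For the second, $\partial_\vartheta(\sigma_1\sin^d\vartheta)=(t-\bar t)\rho\sin^{d-1}\vartheta$, and therefore
$$\operatorname{div}\sigma=\big(\partial_\vartheta\sigma_1+(d-1)(\sigma_1-\sigma_2)\cot\vartheta\big)e_\vartheta=\rho\,\frac{(t-\bar t)-t(1-\bar t\,t)}{\sin\vartheta}\,e_\vartheta=-\rho\,\bar t\sin\vartheta\;e_\vartheta .$$
Since $\nabla t=-\sin\vartheta\,e_\vartheta$, this is the required identity. ∎

*Necessity.* Suppose $\sigma_2<0$ on an interval of $(0,\pi)$, and let $\chi\ge0$ be a nonzero smooth bump supported there. Put
$$b(\vartheta)=\sin\vartheta\int_0^\vartheta\frac{\chi(s)}{\sin s}\,ds,\qquad u=b\,e_\vartheta-b'x .$$
Near each pole, $b$ is a constant multiple of $\sin\vartheta$, so $u$ is smooth. Its strain is $0$ along meridians and $b\cot\vartheta-b'=-\chi$ in the other directions. Thus $e(u)\preceq0$ and $\int\sigma:e(u)\,dA>0$. Recovery fails by (2) and Lemma 1(ii).

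*Sufficiency.* Suppose $\sigma_2\ge0$. Expand a smooth function in spherical harmonics on the parallels. The components are orthogonal for both $\mathcal E_\sigma$ and $L^2(\mu)$, so we treat them separately.

A component of degree zero is a function $f(t)$. Average the inequality $(f(t)-f(s))^2\le(t-s)\int_s^tf'^2$ over independent heights with $s<t$. This gives the classical Chernoff-type variance bound
$$\operatorname{Var}_\mu f\le\int_{-1}^1f'(v)^2\int_v^1(s-\bar t)q(s)\,ds\,dv=\mathcal E_\sigma(f),$$
with equality only for affine $f$.

A component of degree $j\ge1$ has the form $f=g(\vartheta)\sin\vartheta\;Y_j$. Here $g$ is smooth on $[0,\pi]$, and $Y_j$ is an $L^2$-normalized harmonic on $S^{d-1}$ with eigenvalue $\Lambda_j=j(j+d-2)$. By Lemma 10, the coordinate function $\sin\vartheta\,Y_1$ is an eigenfunction with eigenvalue 1. Using its equation and integrating by parts,
$$\mathcal E_\sigma(f)-\int f^2d\mu=\int_0^\pi\Big(\sigma_1\,g'^2\sin^2\vartheta+(\Lambda_j-\Lambda_1)\,\sigma_2\,g^2\Big)\sin^{d-1}\vartheta\,d\vartheta\ \ge0 .$$
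So $\sigma$ is a certificate. If $\Psi>0$ on $(-1,1)$, then $\sigma\succ0$, and equality holds in these inequalities only for affine functions. The certificate is then strict.

*The two families.* We have $\Psi(\pm1)=0$ and
$$\frac{\Psi'}{q}=\Big(\frac{\rho'}{\rho}(1-t^2)-d\,t\Big)(1-\bar t\,t)-\bar t\,(1-t^2)+t-\bar t .$$

For $\rho\propto e^{\kappa t}$, the case $\kappa=0$ is the uniform measure. By symmetry we may assume $\kappa>0$, so that $0<\bar t<1$. The right side is then a cubic with positive leading coefficient. It equals $(d-1)(1+\bar t)>0$ at $t=-1$ and $-(d-1)(1-\bar t)<0$ at $t=1$. It therefore has one root below $-1$, one above $1$, and exactly one in between. So $\Psi$ increases and then decreases, and $\Psi>0$ on $(-1,1)$.

For $\rho\propto e^{\kappa t^2}$, we have $\bar t=0$, the function $\Psi$ is even, and
$$\Psi'/q=t\,\big(2\kappa(1-t^2)-(d-1)\big).$$
On $(0,1)$, the function $\Psi$ either decreases, or increases and then decreases, to $\Psi(1)=0$. Hence $\Psi\ge0$ everywhere if and only if $\Psi(0)\ge0$, which is the stated condition. ∎
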